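# The Collapse of Robust Bayes Intervals in Topic Models with Rare Terms and Short Documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Latent Dirichlet Allocation (LDA) model is set-identified. The robust Bayes remedy fixes the prior on the term-document matrix and reports the range of posterior means over all compatible priors. We show that this range can be narrow for reasons unrelated to identification. For Lipschitz, label-invariant functionals we bound its width in every corpus. With a fixed number of topics, none nearly unused, the bound vanishes as the numbers of rare terms and short documents grow, however small their share of the data.

We then locate the limit. Suppose that the vocabulary size $V$ and the number of documents $D$ grow proportionally, lengths are Poisson, most terms and documents have at least polylogarithmically many tokens, and the population meets positivity, support and anti-concentration conditions. Then the posterior concentrates on the maximizers of an explicit criterion. Robust credible intervals can have coverage tending to zero, and can have the wrong sign. In this regime, apart from one boundary case, LDA with concentration parameters $(\alpha,\eta)$ is consistent for every population with anchor words if and only if $\eta\le1\le\alpha$ and $\eta\lim V/D\ge\alpha$. When it is inconsistent, rare terms alone can prevent the robust procedure from repairing it. We give a likelihood-based set that covers the identified set in every finite sample and shrinks to it in this regime.

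**Keywords:** Text analysis, robust Bayes, set-identified models, nonnegative matrix factorization, anchor words.

## 1. Introduction

The LDA model of Blei, Ng, and Jordan (2003) writes the matrix $P$ of population term frequencies as a product $B\Theta$ of topics and topic shares. Economists use it to turn text into variables, such as the concentration of monetary policy deliberations (Hansen, McMahon, and Prat, 2018). Ke, Montiel Olea, and Nesbit (2024), henceforth KMN, point out that $P$ typically has many such factorizations. They propose to draw $P$ from the LDA posterior and to minimize and maximize the functional of interest over the factorizations of each draw. A narrow range is read as evidence that the prior does not drive the conclusion.

The large-sample justification for this procedure holds $V$ and $D$ fixed and lets every document grow. Actual corpora contain many terms that occur once or twice, and often many short documents. This paper asks what the procedure reports in such corpora. We obtain four results.

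First, *the range collapses* (Theorem 1). The posterior fills in the loadings of a rare term mostly from the prior. Among many rare terms, some will look like anchor words for whichever topics the current draw contains. Some short documents will likewise look as if they were devoted to a single topic. Together they make the factorization of each draw nearly unique. The resulting bound needs no assumption on how the data were generated. It tends to zero when the number of topics is fixed and the fitted topics have comparable sizes.

Second, *we find where the posterior goes* (Theorem 2). When $V/D\to\rho\in(0,\infty)$, under the conditions of Section 4, it concentrates on the maximizers of an explicit function on the identified set. This holds for all symmetric Dirichlet priors, and the population need not be Dirichlet.

Third, under the same conditions, *the robust procedure inherits the errors of standard LDA* (Theorems 3 and 4). With anchor words, and unless $\alpha=\eta=\rho=1$, LDA is consistent for all populations exactly when $\eta\le1\le\alpha$ and $\eta\rho\ge\alpha$. No choice of hyperparameters qualifies if $\rho<1$. In one example the true change in the Herfindahl index is $+1/50$, while the robust credible interval shrinks to $-1/8$.

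Fourth, *there is a valid replacement* (Theorem 5). It optimizes over all factorizations that fit the corpus nearly as well as the best one.

RELATED LITERATURE: Poirier (1998) and Moon and Schorfheide (2012) study the lasting influence of priors in set-identified models. Giacomini and Kitagawa (2021) develop the robust Bayes approach and give conditions for its frequentist validity with a reduced form of fixed dimension. Nondifferentiability can distort coverage (Kitagawa, Montiel Olea, Payne, and Velez, 2020), and noise can make intersection bounds too tight (Chernozhukov, Lee, and Rosen, 2013). The failure studied here is related to the latter, but it can remove the entire width of the identified set.

Appendices D and E.5–E.6 of KMN's supplement motivate Theorems 2 and 4. They show that more documents need not shrink the identified set, and that Bayesian methods can miss an anchor-word truth. Anchor words underlie the estimators of Arora, Ge, and Moitra (2012), Bing, Bunea, and Wegkamp (2020), and Ke and Wang (2024). Recovery results for LDA itself, such as Nguyen (2015), Do et al. (2025), and Nguyen and Ho (2026), treat the shares as draws from the assumed model. The closest precedents for Theorem 2 are Chen, He, Yang, and Liang (2023) and Wu et al. (2022). With the ambient dimension fixed, they connect a uniform prior on the shares to volume minimization. We let the vocabulary grow, so that the prior on the topics matters at first order.

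Section 2 presents the model, and Sections 3–6 present the four results. The appendices contain the longer proofs.

## 2. Statistical Model

A corpus $\mathcal C$ has $D$ documents and $V$ terms. Term $v$ occurs $n_{vd}$ times in document $d$. The length of document $d$ is $n_d$, and $n=\sum_dn_d$. There are $K$ topics, with $2\le K\le\min\{V,D\}$. Let $\Gamma_K$ be the set of pairs of column stochastic matrices $B\in\mathbb R^{V\times K}$ and $\Theta\in\mathbb R^{K\times D}$, with columns $\beta_k$ and $\theta_d$. Given the lengths, the likelihood is

$$\mathbb P(\mathcal C\mid B,\Theta)=\prod_{v,d}(B\Theta)_{vd}^{n_{vd}}.$$

The LDA prior makes all columns independent, with symmetric distributions $\beta_k\sim\text{Dirichlet}(\eta)$ and $\theta_d\sim\text{Dirichlet}(\alpha)$. We write $\Pi$ for the exact posterior and $E_\Pi$ for its expectation.

Let $ENMF(P)=\{(B,\Theta)\in\Gamma_K:B\Theta=P\}$. For a functional $\lambda$, let $\underline\lambda^*(P)$ and $\overline\lambda^*(P)$ be its minimum and maximum on $ENMF(P)$. By Theorem 2 of KMN, the range of posterior means over all priors that give $P$ the same distribution as the LDA prior is

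$$\big[E_\Pi\,\underline\lambda^*(B\Theta),\ E_\Pi\,\overline\lambda^*(B\Theta)\big].\tag{1}$$

Following Appendix B of their supplement, the *robust credible interval* at a fixed level $1-a$ runs from the $a/2$ posterior quantile of $\underline\lambda^*$ to the $1-a/2$ posterior quantile of $\overline\lambda^*$.

We use the distance

$$\operatorname{dist}\big((B,\Theta),(\tilde B,\tilde\Theta)\big)=\tfrac12\max\Big\{\max_k\|\beta_k-\tilde\beta_k\|_1,\ \frac1D\sum_d\|\theta_d-\tilde\theta_d\|_1\Big\}\le1.$$

A functional is *regular* if it is invariant to relabeling the topics and is Lipschitz in this distance, with a constant $\Lambda$ that does not depend on $V$ or $D$. The average Herfindahl index $D^{-1}\sum_d\|\theta_d\|_2^2$ is regular. So is its difference between two groups that each contain a fixed fraction of the documents.

Let $\operatorname{rad}(B,\Theta)$ be the largest distance from $(B,\Theta)$ to an element of $ENMF(B\Theta)$, after relabeling each element to be as close as possible. For regular $\lambda$, both $\underline\lambda^*(B\Theta)$ and $\overline\lambda^*(B\Theta)$ are within $\Lambda\operatorname{rad}(B,\Theta)$ of $\lambda(B,\Theta)$.

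## 3. Rare Terms and Short Documents Collapse the Range

In this section we bound the width of (1) for an arbitrary corpus.

Term $v$ is an *$\varepsilon$-anchor* for topic $k$ if $B_{vk}>0$ and $\sum_{j\ne k}B_{vj}\le\varepsilon B_{vk}$. Document $d$ is *$\varepsilon$-pure* for topic $k$ if $\theta_{kd}\ge1-\varepsilon$. The next lemma is a quantitative form of a familiar uniqueness argument (Donoho and Stodden, 2003; Laurberg et al., 2008).

**Lemma 1.** *Suppose that $B\Theta$ has rank $K$ and every topic has an $\varepsilon$-anchor.*

*(a) If $K\varepsilon\le1/2$, every element of $ENMF(B\Theta)$ equals $(BM,M^{-1}\Theta)$ for a matrix $M$ with unit column sums and entries at least $-2\varepsilon$.*

*(b) If every topic also has an $\varepsilon$-pure document, then $\operatorname{rad}(B,\Theta)\le4K\varepsilon$.*

*Proof.* (a) The rank condition forces any factorization $(\tilde B,\tilde\Theta)$ to have the stated form, with $M$ invertible and $\mathbf 1'M=\mathbf 1'$. Let $x$ be a column of $M$ with largest entry $\bar x$. Reading $Bx\ge0$ at the anchor for topic $k$ gives $x_k\ge-\varepsilon\bar x$. Hence $1\ge\bar x-(K-1)\varepsilon\bar x$, and $\bar x\le2$.

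(b) We may assume that $4K\varepsilon<1$. If $d$ is $\varepsilon$-pure for $k$, then $1-\varepsilon\le(M\tilde\theta_d)_k\le\max_jM_{kj}$. So some column $x$ has $x_k\ge1-\varepsilon$. Let $x^+$ and $x^-$ be the total positive and negative mass of its other entries. Then $x^-\le2(K-1)\varepsilon$ and $x^+-x^-\le\varepsilon$, so that

$$\|x-e_k\|_1=2\max\{x^+,x^-\}\le4K\varepsilon<1.$$

Different topics therefore give different columns. After relabeling, every column of $M-\mathbb I_K$ has $\ell_1$ norm at most $4K\varepsilon$. The result follows from $\tilde B-B=B(M-\mathbb I_K)$ and $\Theta-\tilde\Theta=(M-\mathbb I_K)\tilde\Theta$. ∎

Augment the posterior with the usual assignment $z$ of tokens to topics, and let $n^k$ be the number of tokens assigned to topic $k$. Define

$$\chi=\max_{j,k}\frac{\eta V+n^k}{\eta V+n^j},\qquad \phi_x(\varepsilon)=\Pr\big\{\text{Beta}(r+(K-1)x,\ x)\le\varepsilon\big\}.$$

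The quantity $\chi$ compares the largest fitted topic with the smallest. It can be read from the output of a Gibbs sampler.

**Theorem 1.** *Consider any corpus in which at least $m$ terms occur at most $r$ times each, and let $0<\varepsilon\le1/2$.*

*(a) With posterior probability at least $1-Ke^{-m\phi_\eta(\varepsilon)}-9K/(\eta V)$, every topic has a $4\varepsilon\chi$-anchor.*

*(b) If, in addition, at least $m$ documents have length at most $r$, then*

$$E_\Pi\operatorname{rad}(B,\Theta)\le E_\Pi\min\{1,16K\varepsilon\chi\}+Ke^{-m\phi_\eta(\varepsilon)}+Ke^{-m\phi_\alpha(\varepsilon)}+\frac{9K}{\eta V}.\tag{2}$$

*For regular $\lambda$, both endpoints of (1) are within $\Lambda$ times this bound of the standard posterior mean.*

*Proof.* Condition on $z$. Let $n_v^k$ and $n_d^k$ count the tokens of term $v$ and of document $d$ that are assigned to topic $k$.

RARE TERMS: By conjugacy, $B_{vk}=G_{vk}/G_{\cdot k}$, where the $G_{vk}\sim\text{Gamma}(\eta+n_v^k)$ are independent and $G_{\cdot k}=\sum_vG_{vk}$. For a term that occurs at most $r$ times, the ratio $\sum_{j\ne k}G_{vj}/\sum_jG_{vj}$ has a Beta distribution. Its first parameter is at most $r+(K-1)\eta$ and its second is at least $\eta$. It is therefore at most $\varepsilon$ with probability at least $\phi_\eta(\varepsilon)$, independently across terms. Except with probability $Ke^{-m\phi_\eta(\varepsilon)}$, each $k$ thus has a term with $\sum_{j\ne k}G_{vj}\le2\varepsilon G_{vk}$.

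By Chebyshev's inequality, except with probability $9K/(\eta V)$, each $G_{\cdot k}$ lies between $2/3$ and $4/3$ times its mean $\eta V+n^k$. In that case $G_{\cdot k}/G_{\cdot j}\le2\chi$ for all $j,k$. This proves (a).

SHORT DOCUMENTS: The $\theta_d$ are independent Dirichlet vectors with parameters $(\alpha+n_d^k)_k$. By the same Beta comparison, every topic has an $\varepsilon$-pure document except with probability $Ke^{-m\phi_\alpha(\varepsilon)}$.

CONCLUSION: The matrix $B\Theta$ has rank $K$ almost surely. Apply Lemma 1(b) with $4\varepsilon\chi$ in place of $\varepsilon$, use $\operatorname{rad}\le1$, and average over $z$. ∎

Put $A=r+(K-1)x$. Integrating the Beta density gives $\phi_x(\varepsilon)\ge c\,\varepsilon^A/A$, where $c>0$ depends only on $K$ and $x$. Fix $(K,\alpha,\eta)$ and suppose that $\chi$ is bounded in posterior probability. Then, for a suitable $\varepsilon$, the bound (2) tends to zero whenever $m\to\infty$ and $r=o(\log m)$. If $r$ and $E_\Pi\chi$ are bounded, it is of order

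$$(\log m/m)^{1/(r+(K-1)\max\{\alpha,\eta\})}.$$

The rate is slow when $K\alpha$ or $K\eta$ is large. The bound does not involve the true identified set.

## 4. The Factorization That LDA Selects

In this section we find the limit of the posterior in large corpora.

Fix $(K,\alpha,\eta)$, let $V\to\infty$ with $V/D\to\rho\in(0,\infty)$, and put $L=\log V$. The true parameter $(B_0,\Theta_0)\in\Gamma_K$ is deterministic. Write $P_0=B_0\Theta_0$, and let $\theta_d^0$ be the columns of $\Theta_0$. Write row $v$ of $B_0$ as $f_vu_v/V$, where $f_v>0$ is a frequency and the row vector $u_v$ lies in the probability simplex $\Delta\subset\mathbb R^K$. Thus $\sum_vf_vu_v=V\mathbf 1'$ and $\sum_vf_v=KV$.

Documents are independent. Document $d$ has a Poisson length with mean $Ng_d$, where $0<g_d\le1$. Let $\mathcal D=\{d:g_d=1\}$. The constants $\kappa\in(0,1]$ and $c_0,C_0>0$ below are fixed, and $|\cdot|$ denotes the Euclidean norm.

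**Assumption 1 (Sampling).** $L^{5+4/\kappa}\le N\le V^{C_0}$ and $\min_vf_v\ge V^{-C_0}$. All but at most $V/L^2$ terms have $Nf_v\ge L^{5+4/\kappa}$. All but at most $V/L^2$ documents belong to $\mathcal D$.

**Assumption 2 (Positivity and support).** Fixed compact sets $\mathcal U,\mathcal T\subset\Delta$ contain all the $u_v$ and all the $\theta_d^0$, respectively, and $u\theta\ge c_0$ on $\mathcal U\times\mathcal T$. The empirical distributions of the $u_v$ and of the $\theta_d^0$ converge weakly to $\nu$ and $\mu$. For each $u\in\mathcal U$, $\theta\in\mathcal T$ and $\zeta>0$,

$$\frac N{VL}\sum_{v:\,|u_v-u|<\zeta}f_v\to\infty,\qquad\frac N{VL}\,\#\{d\in\mathcal D:|\theta_d^0-\theta|<\zeta\}\to\infty.$$

**Assumption 3 (Anti-concentration).** For every unit vector $x\in\mathbb R^K$ and every $y\ge L^{-2/\kappa}$,

$$\sum_v(1+f_v)\mathbf 1\{|u_vx|\le y\}+\sum_d\mathbf 1\{|x'\theta_d^0|\le y\}\le C_0Vy^\kappa.$$

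Assumption 1 allows documents to be much shorter than the vocabulary. Assumption 2 says that $P_0$ has no zeros and that each part of $\mathcal U$ and $\mathcal T$ is represented by many more than $V\log V$ tokens. Assumption 3 excludes a positive fraction of terms or documents on one hyperplane. In particular, it excludes a positive fraction of exact zeros in $B_0$.

**Remark 1.** Let $\nu$ have a density on $\Delta$ that is bounded above and away from zero. Let $\mu$ have a bounded density with compact support in the interior of $\Delta$. Draw the $u_v$ and $\theta_d^0$ independently from these laws, and set $N=V$ and $g_d=1$. Make $\lfloor\sqrt V\rfloor$ terms rare by setting $f_v=1/N$.

For the other terms set $f_v=c+\sum_kc_k\mathbf 1\{u_v\in O_k\}$, where $c>0$ is small and $O_k$ is a small neighborhood of $e_k$. The constraint $\sum_vf_vu_v=V\mathbf 1'$ is then a nearly diagonal linear system in $(c_k)$, whose solution converges to a positive vector. Empirical frequencies of slabs converge uniformly at rate $\sqrt{L/V}$, by the Vapnik–Chervonenkis inequality. Hence Assumptions 1–3 hold almost surely, with $\kappa=1$, $\mathcal U=\Delta$ and $\mathcal T=\operatorname{supp}\mu$. The same is true if the documents form two equal groups with different such laws.

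Define

$$\mathcal I=\{R\text{ invertible}:\ \mathbf 1'R=\mathbf 1',\ \ uR\ge0\ \ \forall u\in\mathcal U,\ \ R^{-1}\theta\ge0\ \ \forall\theta\in\mathcal T\}$$

and $\psi(R)=(B_0R,R^{-1}\Theta_0)$. Then $\psi(\mathcal I)\subset ENMF(P_0)$. Lemma 3 in Appendix A shows that all of $ENMF(P_0)$ lies within $o(1)$ of $\psi(\mathcal I)$, so $\mathcal I$ is the limiting identified set. On it, define

$$F(R)=(\rho-1)\log|\det R|+\rho(\eta-1)\int\sum_k\log(uR)_k\,d\nu+(\alpha-1)\int\sum_k\log(R^{-1}\theta)_k\,d\mu.\tag{3}$$

**Theorem 2.** *Under Assumptions 1–3, $\mathcal I$ is compact and $F$ is finite and continuous on it. Let $\mathcal I^*$ be the set of maximizers of $F$. For every $\zeta>0$ there is $c>0$ such that, with probability tending to one,*

$$\Pi\big\{\operatorname{dist}\big((B,\Theta),\psi(\mathcal I^*)\big)>\zeta\big\}\le e^{-cD}.$$

*Proof.* See Appendix A. ∎

The last two terms of (3) come from the Dirichlet densities. The first is a Jacobian: changing the factorization multiplies volume by $|\det R|$ for each term and divides it by $|\det R|$ for each document.

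The difficulty is that a posterior draw of $P$ need not have the same identified set as $P_0$, even approximately. The proof therefore avoids any continuity property of $ENMF$.

## 5. Robust Credible Intervals Need Not Cover

### 5.1 *The limit of the robust procedure*

In this subsection we combine Theorems 1 and 2. Say that the population has *rare terms* if, for some fixed $r_0$, the number of terms with expected count at most $r_0$ diverges. Say that it has *short documents* if the number of documents with expected length at most $r_0$ diverges. The divergence may be arbitrarily slow. Define

$$\mathcal I^{\downarrow}=\{RM\in\mathcal I:\ R\in\mathcal I^*,\ M\text{ column stochastic}\}.$$

This set contains only factorizations whose topics are mixtures of the topics that LDA selects.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and there are rare terms. Then, for every $\zeta>0$,*

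$$\Pi\big\{\text{all of }ENMF(B\Theta)\text{ is within }\zeta\text{ of }\psi(\mathcal I^\downarrow)\big\}\to1\quad\text{in probability.}$$

*If there are also short documents, $\mathcal I^\downarrow$ can be replaced by $\mathcal I^*$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Suppose that Assumptions 1–3 hold, there are rare terms and short documents, and $F$ has a unique maximizer $R^*$ up to relabeling. For regular $\lambda$, the endpoints of (1) and of the robust credible interval all equal $\lambda(\psi(R^*))+o_p(1)$. The probability that the interval covers $\lambda(\psi(R))$ tends to zero for every $R\in\mathcal I$ with $\liminf|\lambda(\psi(R))-\lambda(\psi(R^*))|>0$.*

*Proof.* By Theorem 3, $\underline\lambda^*$ and $\overline\lambda^*$ differ from $\lambda(\psi(R^*))$ by a quantity that vanishes in posterior probability and is bounded by $\Lambda$. ∎

Each $\psi(R)$ generates exactly the same data as the truth. The procedure nevertheless rejects all of these values.

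### 5.2 *Anchor words*

In this subsection we determine when LDA recovers an anchor-word population. Say that the population has *anchor words* if $\mathcal U$ contains $e_1,\dots,e_K$. Every $R\in\mathcal I$ is then column stochastic. By Hadamard's inequality $|\det R|\le1$, with equality only for permutation matrices.

**Theorem 4.** *Let $(\alpha,\eta,\rho)\ne(1,1,1)$, and consider populations with anchor words that satisfy Assumptions 1–3.*

*(a) If $\eta\le1\le\alpha$ and $\eta\rho\ge\alpha$, then in every such population the posterior concentrates on $(B_0,\Theta_0)$, up to relabeling.*

*(b) Otherwise there is such a population, with rare terms, in which $\mathbb I_K\notin\mathcal I^*$.*

*(c) Whenever $\mathbb I_K\notin\mathcal I^*$, the posterior is inconsistent. If there are also rare terms, the robust credible interval for the regular functional $\lambda=\det(\Theta\Theta'/D)$ lies strictly above the true value with probability tending to one.*

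*Proof.* (a) For a nonnegative matrix $R$ and a positive row vector $x$, expanding the product gives

$$\prod_k(xR)_k\ \ge\ \operatorname{per}(R)\prod_kx_k\ \ge\ |\det R|\prod_kx_k,\tag{4}$$

where $\operatorname{per}$ is the permanent. If $R$ is invertible and has more than $K$ nonzero entries, the expansion contains a further positive monomial, so the first inequality is strict. This covers every $R\in\mathcal I$ that is not a permutation, as well as its transpose.

Apply (4) to $R$ at $u$, and to $R'$ at $(R^{-1}\theta)'$. Both vectors are positive almost surely, by Assumption 3. Since $\eta\le1\le\alpha$,

$$F(R)-F(\mathbb I_K)\le\big[(\rho-1)+\rho(\eta-1)-(\alpha-1)\big]\log|\det R|=(\eta\rho-\alpha)\log|\det R|.$$

Suppose $R$ is not a permutation. If $\eta\rho>\alpha$, the right side is negative. If $\eta\rho=\alpha$, then $(\alpha,\eta)\ne(1,1)$ and the inequality is strict. So $\mathcal I^*$ consists of the permutations, and Theorem 2 applies.

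(b) Let $R$ be the identity with its first column replaced by $(e_1+e_2)/2$. Choose interior points $u,\tilde\theta\in\Delta$, and put $x=u_2/u_1$ and $y=\tilde\theta_1/(2\tilde\theta_2)$. These can be any positive numbers.

In Remark 1, take $\mu$ uniform on a small ball around $R\tilde\theta$, so that $R\in\mathcal I$. Take $\nu$ to be a mixture of the uniform law on a small ball around $u$ and, with small weight, the uniform law on $\Delta$. As the radii and the weight vanish, $F(R)-F(\mathbb I_K)$ tends to

$$(\alpha-\eta\rho)\log2+\rho(\eta-1)\log(1+x)+(1-\alpha)\log(1+y).$$

This is positive for large $x$ if $\eta>1$, for large $y$ if $\alpha<1$, and for small $x$ and $y$ if $\eta\rho<\alpha$.

(c) Since $F$ is invariant to relabeling, $\mathcal I^*$ contains no permutation. By compactness, $|\det R|\le1-c$ on $\mathcal I^*$ for some $c>0$, and hence also on $\mathcal I^\downarrow$. Now $\lambda(\psi(R))=\lambda(B_0,\Theta_0)/(\det R)^2$, and $\lambda(B_0,\Theta_0)$ has a positive limit by Assumption 3. Theorems 2 and 3 give the two claims. ∎

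### 5.3 *A robust interval with the wrong sign*

In this subsection we show that rare terms alone can reverse a conclusion.

Let $K=2$, $\alpha=1$, $0<\eta\le1$ and $\rho\le2/5$. Use Remark 1 with $\nu$ uniform, and write $\theta^0_d=(x_d,1-x_d)'$. For half of the documents ("before"), $x_d$ is uniform on $[0.5,0.9]$. For the other half ("after"), it is uniform on $[0.7,0.8]$. Let $\lambda$ be the change in the average Herfindahl index $\frac12+2(x_d-\frac12)^2$. Its true value tends to $19/150-16/150=1/50$.

Up to relabeling, $\mathcal I$ consists of the matrices with columns $(p,1-p)'$ and $(q,1-q)'$, where $0\le q\le0.5$ and $0.9\le p\le1$. The criterion is

$$F(p,q)=(\rho-1)\log(p-q)-\rho(1-\eta)[h(p)+h(q)],\qquad h(p)=\int_0^1\log\big(up+(1-u)(1-p)\big)\,du.$$

The function $h$ is concave, with $h(0)=h(1)=-1$, $h(0.5)=-\log2$ and $h(0.9)<-0.83$. Comparing $h$ and the logarithm with their chords gives

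$$F(0.9,0.5)-F(p,q)\ge\big[1.5(1-\rho)-1.7\rho\big](p-q-0.4).$$

The bracket is positive, so $(0.9,0.5)$ is the unique maximizer. It also has the smallest $|\det R|$ in $\mathcal I$, so $\mathcal I^\downarrow=\mathcal I^*$.

At this factorization the shares are $(x_d-0.5)/0.4$, and $\lambda$ tends to $1/24-1/6=-1/8$. By Theorem 3, both the range of posterior means and the robust credible interval shrink to $-1/8$. The identified set contains values of both signs, and the true value is positive.

## 6. A Valid Alternative

In this section we replace the factorizations of a posterior draw by all factorizations that fit the corpus well.

Let $\widehat{\mathbb P}$ be the maximized likelihood, let $\mathrm{df}=K(V-1)+D(K-1)$, and define

$$CS_a=\Big\{(B,\Theta)\in\Gamma_K:\ \log\mathbb P(\mathcal C\mid B,\Theta)\ge\log\widehat{\mathbb P}-\mathrm{df}\big[1+\log(1+2n/\mathrm{df})\big]+\log a\Big\}.$$

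This is a level set of the criterion, as in Chernozhukov, Hong, and Tamer (2007). Its calibration uses the mixture likelihood ratio of Robbins (1970); see also Wasserman, Ramdas, and Balakrishnan (2020).

**Theorem 5.** *(a) For all $V$, $D$, $K$, all document lengths and all $(B_0,\Theta_0)\in\Gamma_K$, the set $CS_a$ contains $ENMF(P_0)$ with probability at least $1-a$. This remains true if $\widehat{\mathbb P}$ is replaced by the likelihood at any fitted parameter value.*

*(b) Under Assumptions 1–3, the largest distance from a point of $CS_a$ to $ENMF(P_0)$ tends to zero in probability.*

*Proof.* (a) Let $\bar{\mathbb P}(\mathcal C)$ be the marginal likelihood under uniform priors, and let $\omega=\mathrm{df}/(\mathrm{df}+2n)$. Consider the parameters that are entrywise at least $1-\omega$ times the fitted ones. They have prior mass $\omega^{\mathrm{df}}$. Their likelihood is at least $(1-\omega)^{2n}\widehat{\mathbb P}\ge e^{-\mathrm{df}}\widehat{\mathbb P}$.

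Failure of coverage therefore implies $\mathbb P(\mathcal C\mid B_0,\Theta_0)<a\bar{\mathbb P}(\mathcal C)$. Summing over the corpora that satisfy this inequality gives probability at most $a$.

(b) With probability tending to one, $n\le2ND$. Every point of $CS_a$ then has likelihood ratio at least $e^{-CVL}$ against the truth, for a constant $C$. Apply Lemmas 2 and 3 of Appendix A with $s=\mathbf 1$ and $t=\mathbf 1$, where $\ell$ equals this likelihood ratio. ∎

For regular $\lambda$, the range of $\lambda$ on $CS_a$ is thus a valid confidence interval for its identified set. Under Assumptions 1–3 its excess length vanishes, with or without rare terms and short documents.

## 7. Conclusion

Appendix F.2 of KMN's supplement distinguishes sensitivity to the prior on unidentified parameters from sensitivity to the prior on $P$. With many rare terms and short documents, and balanced topics, the first kind disappears. The prior on $P$ has already chosen a factorization, and under Assumptions 1–3 it does so by maximizing (3). A narrow robust range is then no evidence of robustness.

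Our results concern the exact posterior, and the limits hold $K$ fixed. The collapse theorems do not apply to corpora from which rare terms have been removed, and we make no claim about KMN's empirical findings. Optimizing over $CS_a$, like optimizing over exact factorizations, is a nonconvex problem.

## Appendix A: Proof of Theorem 2

Throughout, $V$ is large and $\gamma^2=L/N\to0$. The positive constants $c,C$ do not depend on $V$ and may change from line to line.

Assumption 3 with a small fixed $y$ gives the following. For $j\in\{1,2\}$, every $x\in\mathbb R^K$, and every set $S$ of terms with $\sum_{v\in S}f_v\le V$,

$$\sum_{v\notin S}f_v|u_vx|^j\ge cV|x|^j,\qquad\sum_{d\in\mathcal D}|x'\theta^0_d|^j\ge cV|x|^j.\tag{5}$$

If $R\in\mathcal I$, then $B_0R$ and $R^{-1}\Theta_0$ are column stochastic, so (5) bounds $R$ and $R^{-1}$. Hence $\mathcal I$ is compact.

### A.1 *Removing the adding-up constraints*

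We use a version of the standard link between multinomial and Poisson factorization (Carbonetto et al., 2021; Geiger and Park, 2024). Consider nonnegative matrices $U\in\mathbb R^{V\times K}$ and $H\in\mathbb R^{K\times D}$, with rows $U_v$ and columns $H_d$. Put

$$s_k=\frac1V\sum_vf_vU_{vk},\quad t_d=\sum_ks_kH_{kd},\quad B_{vk}=\frac{f_vU_{vk}}{Vs_k},\quad\theta_{kd}=\frac{s_kH_{kd}}{t_d}.$$

Let $X=UH$, $Y_{vd}=u_v\theta_d^0\in[c_0,1]$, and $w_{vd}=Nf_vg_d/V$. The counts $n_{vd}$ are independent Poisson variables with means $w_{vd}Y_{vd}$. Define

$$\ell(U,H)=\prod_{v,d}\Big(\frac{X_{vd}}{Y_{vd}}\Big)^{n_{vd}}e^{-w_{vd}(X_{vd}-Y_{vd})},\qquad d\mathsf Q=\prod_{v,k}U_{vk}^{\eta-1}\prod_{k,d}H_{kd}^{\alpha-1}\,dU\,dH.$$

In the coordinates $(B,\Theta,s,t)$, the measure $\ell\,d\mathsf Q$ is proportional to

$$d\Pi(B,\Theta)\ \prod_ks_k^{\eta V-\alpha D-1}ds_k\ \prod_dt_d^{n_d+K\alpha-1}e^{-Ng_dt_d}dt_d.$$

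Let $\mathcal G=\{|s_k-1|\le1/L,\ |t_d-1|\le1/L\text{ for all }k,d\}$ and $Z=\int_{\mathcal G}\ell\,d\mathsf Q$. The probability measure $\tilde\Pi=Z^{-1}\mathbf 1_{\mathcal G}\,\ell\,d\mathsf Q$ then has $(B,\Theta)$-marginal exactly $\Pi$. On $\mathcal G$ we have $U_{vk}\le V^C$ and $H_{kd}\le2$.

### A.2 *Localization*

Define

$$\mathcal E(U,H)=\sum_{v,d}w_{vd}\big(\sqrt{X_{vd}}-\sqrt{Y_{vd}}\big)^2,\qquad\mathcal K_A=\mathcal G\cap\{\mathcal E\le AVL\}.$$

**Lemma 2.** *For every $A'>0$ there is $A$ such that, with probability tending to one, $\ell\le e^{-A'VL}$ on $\mathcal G\setminus\mathcal K_A$. For $A$ large enough, $\tilde\Pi(\mathcal K_A^c)\le e^{-VL}$ with probability tending to one.*

*Proof.* This is a bracketing argument in the manner of Wong and Shen (1995). Let $b=V^{-C_1}$, with $C_1$ a large constant; in particular $b\le\gamma$. Round each coordinate of a point of $\mathcal G$ up to a positive multiple of $b$, and mark the resulting quantities with $+$. Then $X^+\ge X$ and $\sum w_{vd}(X^+_{vd}-X_{vd})\le1$. Hence $\ell\le e\,\ell^+$ and $\mathcal E\le2\mathcal E^++2$.

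Since $E\sqrt{\ell^+}=e^{-\mathcal E^+/2}$, Markov's inequality gives $\Pr(\ell^+>e^{-\mathcal E^+/2})\le e^{-\mathcal E^+/4}$. There are at most $e^{CVL}$ grid points, so a union bound proves the first claim.

Next consider the box $U_v\in u_v+[b,2b]^K$, $H_d\in\theta_d^0+[b,2b]^K$. It lies in $\mathcal G$ and has $\mathsf Q$-mass at least $e^{-CVL}$. On it $X\ge Y$, and so $\ell\ge e^{-1}$. Thus $Z\ge e^{-CVL}$. Since $\mathsf Q(\mathcal G)\le e^{CVL}$, the second claim follows from the first. ∎

**Lemma 3.** *Fix $A$. To each $(U,H)\in\mathcal K_A$ one can assign a matrix $R$ with $\|R\|+\|R^{-1}\|\le C$ and a set $S_0$ of terms such that*

$$\sum_{v\in S_0}f_v(1+|U_v|)\le CV\gamma^2,\tag{6}$$

$$\sum_{v\notin S_0}f_v|U_v-u_vR|^2+\sum_{d\in\mathcal D}|H_d-R^{-1}\theta_d^0|^2\le CV\gamma^2.\tag{7}$$

*The set $\mathcal R_V$ of assigned matrices is deterministic and has at most $V^C$ elements. Uniformly on $\mathcal K_A$, the matrix $R$ is within $o(1)$ of some $\bar R\in\mathcal I$, and $(B,\Theta)$ is within $o(1)$ of $\psi(\bar R)$.*

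*Proof.* CONDITIONING: For a constant $x\ge2K$, let $S(x)=\{v:\max_kU_{vk}>x\}$. Since $s_k\le2$, we have $\sum_{v\in S(x)}f_v\le V$. Let $\bar U$ and $\bar U_0$ have rows $\sqrt{f_v}\,U_v$ and $\sqrt{f_v}\,u_v$, for $v\notin S(x)$. Let $\bar H$ and $\bar H_0$ have columns $H_d$ and $\theta^0_d$, for $d\in\mathcal D$.

All four matrices have norm at most $C\sqrt V$. By (5), the $K$th singular values $\sigma_K(\bar U_0)$ and $\sigma_K(\bar H_0)$ are at least $c\sqrt V$. Since $X$ is bounded on these rows, $\mathcal E\le AVL$ implies

$$\|\bar U\bar H-\bar U_0\bar H_0\|_F\le CV\gamma.\tag{8}$$

Take $x=2K$. Then (8) gives $\sigma_K(\bar U\bar H)\ge cV$, and so $\sigma_K(\bar H)\ge c\sqrt V$. The entries of $\bar H$ lie in $[0,2]$, so each of its rows sums to at least $c_1V$ for a constant $c_1>0$.

LARGE ROWS: Suppose that $y=\max_kU_{vk}$ exceeds a large constant $x_1\ge2K$. Using $(\sqrt X-\sqrt Y)^2\ge X/2-Y$,

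$$\sum_{d\in\mathcal D}\big(\sqrt{X_{vd}}-\sqrt{Y_{vd}}\big)^2\ge c_1yV/2-D\ge c_1yV/4.$$

Together with $\mathcal E\le AVL$, this gives (6) for $S_0=S(x_1)$.

CONSTRUCTION OF $R$: Now take $x=x_1$ and set $R=(\bar U_0'\bar U_0)^{-1}\bar U_0'\bar U$. This matrix is bounded, and (8) gives $\|R\bar H-\bar H_0\|_F\le C\sqrt V\gamma$. It follows that $\sigma_K(R)\ge c$. Moreover,

$$(\bar U-\bar U_0R)\bar H=(\bar U\bar H-\bar U_0\bar H_0)+\bar U_0(\bar H_0-R\bar H)$$

has Frobenius norm at most $CV\gamma$. Since $\sigma_K(\bar H)\ge c\sqrt V$, we obtain (7). Rounding $R$ to a grid of mesh $\gamma$ preserves these bounds and leaves at most $V^C$ values.

LIMIT POINTS: Suppose that $R_V\in\mathcal R_V$ converges to $R$ along a subsequence. By (6), (7) and the Cauchy–Schwarz inequality, $s_k=(\mathbf 1'R_V)_k+O(\gamma)$. Hence $\mathbf 1'R=\mathbf 1'$.

Suppose that $(uR)_k<0$ for some $u\in\mathcal U$. For small $\zeta$, every term with $|u_v-u|<\zeta$ then has $|U_v-u_vR_V|>\zeta$, because $U_v\ge0$. By (6) and (7), the frequencies of these terms sum to $O(VL/N)$. This contradicts Assumption 2. The same argument applies to $R^{-1}\theta$, so $R\in\mathcal I$.

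Finally, (6), (7) and the definition of $\mathcal G$ place $(B,\Theta)$ within $O(\gamma+1/L)$ of $(B_0R_V,R_V^{-1}\Theta_0)$. This proves the last claim. ∎

### A.3 *Comparing two factorizations*

Fix $A$ as in the second claim of Lemma 2, and fix $R^*\in\mathcal I$. Put $\tau=L^{-2/\kappa}$, $\epsilon=\tau/L$, and $\log_\tau x=\log\max\{x,\tau\}$. Define

$$F_V(R)=(V-D)\log|\det R|+(\eta-1)\sum_{v,k}\log_\tau(u_vR)_k+(\alpha-1)\sum_{d,k}\log_\tau(R^{-1}\theta_d^0)_k.$$

**Claim.** *With probability tending to one, simultaneously for all $R\in\mathcal R_V$, the points of $\mathcal K_A$ assigned to $R$ lie in a set of $\tilde\Pi$-mass at most $\exp\{F_V(R)-F_V(R^*)+CV/L\}$.*

*Proof.* We move most rows and columns from $R$ to $R^*$ by a linear map and replace the rest.

EXCEPTIONAL ROWS AND COLUMNS: Given $(U,H)\in\mathcal K_A$ and its matrix $R$, let $S$ consist of

- the terms in $S_0$ and those with $|U_v-u_vR|>\epsilon$;
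- the terms for which $u_vR$ or $u_vR^*$ has an entry below $\tau$.

By (6) and (7), the first group has total frequency at most $CV\gamma^2/\epsilon^2=CVL^{3+4/\kappa}/N$. By Assumption 1, its total frequency and its cardinality are both at most $CV/L^2$. A term outside the first group has $u_vR\ge-\epsilon$, and always $u_vR^*\ge0$. So Assumption 3 bounds the rest of $S$, in frequency and in cardinality, by $CV\tau^\kappa=CV/L^2$.

Define a set $T$ of documents in the same way, with $\mathcal D^c$ in place of $S_0$. Then

$$|S|+\sum_{v\in S}f_v+|T|\le\bar m:=CV/L^2.$$

The triples $(R,S,T)$ that arise in this way form a deterministic family of size at most $e^{C\bar mL}$. Fix one of them.

Call the parameters $U_v$ with $v\notin S$ and $H_d$ with $d\notin T$ *inner*. Call a cell $(v,d)$ inner if $v\notin S$ and $d\notin T$. Everything else is *outer*. Factor $\ell=\ell_{\rm in}\ell_{\rm out}$ by cells and $\mathsf Q=\mathsf Q_{\rm in}\otimes\mathsf Q_{\rm out}$ by parameters. The factor $\ell_{\rm in}$ involves only inner parameters and inner counts. The outer counts are independent of the inner counts.

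Let $\mathcal A$ be the set of inner parameters that satisfy $|U_v-u_vR|\le\epsilon$, $|H_d-R^{-1}\theta^0_d|\le\epsilon$, and (7) restricted to inner indices. Put $J=\int_{\mathcal A}\ell_{\rm in}\,d\mathsf Q_{\rm in}$.

UPPER BOUND: The points assigned to our triple lie in $\mathcal A\times\mathcal O$, where $\mathcal O$ is the box on which all outer parameters are at most $V^C$. We have $\mathsf Q_{\rm out}(\mathcal O)\le e^{C\bar mL}$, and $E\,\ell_{\rm out}=1$ at every positive parameter value. Condition on the inner counts and apply Markov's inequality. For any $x>0$, with probability at least $1-e^{-x}$,

$$\int_{\mathcal A\times\mathcal O}\ell\,d\mathsf Q\le Je^{C\bar mL+x}.\tag{9}$$

LOWER BOUND: Let $W=R^{-1}R^*$. Let $\mathcal A^*$ be the image of $\mathcal A$ under $U_v\mapsto U_vW$ and $H_d\mapsto W^{-1}H_d$, and put $J^*=\int_{\mathcal A^*}\ell_{\rm in}\,d\mathsf Q_{\rm in}$. Let $\mathcal O^*$ be the box

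$$U_v\in u_vR^*+[b,2b]^K\quad(v\in S),\qquad H_d\in(R^*)^{-1}\theta^0_d+[b,2b]^K\quad(d\in T),$$

with $b$ as in Lemma 2. Then $\mathsf Q_{\rm out}(\mathcal O^*)\ge e^{-C\bar mL}$.

On $\mathcal A^*\times\mathcal O^*$, write $\delta_v=|U_v-u_vR^*|$ and $\delta'_d=|H_d-(R^*)^{-1}\theta_d^0|$. All these deviations are $O(\epsilon)$, and the outer ones are $O(b)$. It follows that every coordinate is positive, that $\mathcal A^*\times\mathcal O^*\subset\mathcal G$, and that $X_{vd}\ge c_0/2$. Moreover,

$$|X_{vd}-Y_{vd}|\le C(\delta_v+\delta_d'),\qquad\sum_vf_v\delta_v^2+\sum_d\delta_d'^2\le CV\gamma^2.$$

Summing separately over $v\in S$ and over $d\in T$ gives

$$\log E\big[\ell_{\rm out}^{-1}\big]=\sum_{\rm outer}w_{vd}\frac{(X_{vd}-Y_{vd})^2}{X_{vd}}\le C\,\frac NV\,\bar m\,V\gamma^2=C\bar mL.$$

Let $\varpi$ be the probability measure on $\mathcal A^*\times\mathcal O^*$ proportional to $\ell_{\rm in}\,d\mathsf Q$. It depends only on the inner counts. Jensen's inequality gives $(\int\ell_{\rm out}\,d\varpi)^{-1}\le\int\ell_{\rm out}^{-1}\,d\varpi$. By Markov's inequality, with probability at least $1-e^{-x}$,

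$$Z\ge J^*e^{-C\bar mL-x}.\tag{10}$$

CHANGE OF VARIABLES: The map from $\mathcal A$ to $\mathcal A^*$ leaves $\ell_{\rm in}$ unchanged. Its Jacobian is $|\det W|^{(V-|S|)-(D-|T|)}$.

On $\mathcal A$, since $\epsilon/\tau=1/L$,

$$U_{vk}=(u_vR)_k\big(1+O(1/L)\big),\qquad(U_vW)_k=(u_vR^*)_k\big(1+O(1/L)\big),$$

and the analogous statements hold for $H$. The outer indices contribute $O(\bar m\log(1/\tau))$ to $F_V$. Therefore

$$\log J-\log J^*=F_V(R)-F_V(R^*)+O(V/L).\tag{11}$$

CONCLUSION: Take $x$ to be a large multiple of $\bar mL$, which is of order $V/L$. Then (9) and (10) hold for all triples with probability tending to one. Divide (9) by (10), use (11), and sum over $(S,T)$. ∎

### A.4 *Passing to the limit*

Let $R\in\mathcal R_V\cup\mathcal I$ and $y\ge\tau$. At most $CVy^\kappa$ terms have $(u_vR)_k\le y$. Indeed, there are at most $\bar m=CV\tau^\kappa$ terms with values below $-\tau$, and Assumption 3 counts the others. The same bound holds for documents.

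For fixed $y_0>\tau$ we have $\log_{y_0}x-\log_\tau x=\int_\tau^{y_0}\mathbf 1\{x<y\}\,dy/y$. Replacing $\log_\tau$ by $\log_{y_0}$ therefore changes $F_V(R)/D$ by at most $Cy_0^\kappa$.

The measures $\nu$ and $\mu$ inherit the anti-concentration bound. So replacing $\log$ by $\log_{y_0}$ in the integrals changes $F$ by at most $Cy_0^\kappa$, uniformly on $\mathcal I$. In particular, $F$ is finite and continuous. By weak convergence, followed by $y_0\to0$,

$$F_V(R_V)/D\to F(R)\quad\text{whenever }R_V\in\mathcal R_V\cup\mathcal I\text{ and }R_V\to R.$$

Now take $R^*\in\mathcal I^*$ in the Claim. By Lemma 3, points of $\mathcal K_A$ farther than $\zeta$ from $\psi(\mathcal I^*)$ are assigned matrices that stay a fixed distance from $\mathcal I^*$. By compactness, these matrices satisfy $F_V(R)-F_V(R^*)\le-cD$ for large $V$. Sum the Claim over these at most $V^C$ matrices and add the bound from Lemma 2. This proves Theorem 2. ∎

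## Appendix B: Proof of Theorem 3

In this appendix, "with high probability" means with posterior probability tending to one, in sampling probability.

TOPIC SIZES: For $R\in\mathcal I$, inequality (5) gives $\sum_{d\in\mathcal D}(R^{-1}\theta_d^0)_k\ge cD$. By Theorem 2, $\sum_{d\in\mathcal D}\theta_{kd}\ge cD/2$ for every $k$ with high probability. With sampling probability tending to one, $n\le2ND$ and $n_d\ge N/2$ for all $d\in\mathcal D$.

Given $z$, the sum $\sum_d(n_d+K\alpha)\theta_{kd}$ has mean $n^k+\alpha D$ and variance at most $n+K\alpha D$. Chebyshev's inequality then gives $n^k\ge cND/8$ with high probability. Hence $\chi\le C$ with high probability.

ANCHORS AND PURE DOCUMENTS: A term with expected count at most $r_0$ occurs at most $2r_0$ times with probability at least $1/2$, independently across terms. The same holds for the lengths of short documents. So Theorem 1 applies with $r=2r_0$, with $m\to\infty$ in probability, and with $\varepsilon\to0$ slowly enough.

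If there are short documents, Theorem 1(b) shows that $\operatorname{rad}(B,\Theta)\to0$ in posterior probability. Together with Theorem 2, this proves the second claim.

RARE TERMS ONLY: By Theorem 1(a) and Lemma 1(a), with high probability every $(\tilde B,\tilde\Theta)\in ENMF(B\Theta)$ has $\tilde B=BM$, where $M$ is within $o(1)$ of a column stochastic matrix.

Draw $(U,H)$ from $\tilde\Pi$. With high probability it lies in $\mathcal K_A$, and $(B,\Theta)$ is within $o(1)$ of $\psi(R)$ for some $R\in\mathcal I^*$. Represent $(\tilde B,\tilde\Theta)$ using $s=\mathbf 1$ and the same $t$ as the draw. This leaves $X$ unchanged, so the new point also lies in $\mathcal K_A$. By Lemma 3, $(\tilde B,\tilde\Theta)$ is within $o(1)$ of $\psi(\tilde R)$ for some $\tilde R\in\mathcal I$.

Thus every column of $B_0(\tilde R-RM)$ has $\ell_1$ norm $o(1)$, and (5) gives $\tilde R=RM+o(1)$. The sets $\mathcal I$ and $\mathcal I^*$ are compact, as is the set of column stochastic matrices. Hence $\tilde R$ is within $o(1)$ of $\mathcal I^\downarrow$, uniformly over $ENMF(B\Theta)$. ∎
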